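# Sharp Exact Penalization for a Discrete Image Restoration Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over binary images in dimension $d\ge2$, of a semiconcave data term plus the isotropic forward-difference total variation, without smoothing. The binary constraint is replaced by a box constraint and a continuous, nonnegative, pixelwise penalty. We determine all such penalties that preserve the solutions for every data term with a given semiconcavity constant. We also determine all those for which every local minimizer is binary. Both criteria are explicit, necessary and sufficient, and independent of the number of pixels. They strengthen the exact penalization theorem of Bergounioux and Haddou and give the optimal worst-case parameters for their penalties.

*Keywords:* Binary images, total variation, exact penalization, local minimizers

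## 1. Introduction

Recovering a homogeneous object with holes from a blurred and noisy radiograph leads to a variational problem with binary unknowns [1]. After discretization on a grid with unit step, it reads

$$\min\Big\{\tfrac12\|Hu-u_d\|^2+\lambda\Phi(u)\ \Big|\ u\in\{0,1\}^N\Big\},\tag{1}$$

where $H$ models projection and blur, $u_d$ is the observation and $\Phi$ is the isotropic discrete total variation. To use continuous optimization, one lets $u$ range over $[0,1]^N$ and adds a penalty $\sum_x\psi(u_x)$. The question is how strong $\psi$ has to be.

Bergounioux and Haddou [2] take $\psi(t)=\alpha(r)[\theta_r(t)+\theta_r(1-t)]$, up to a constant, where $\theta_r$ approximates a step function. Their Theorem 4.7 states that the solutions are preserved for small $r$, provided that the objective is $\mathcal C^2$, that $\alpha(r)\to+\infty$, and that $\psi''\to-\infty$ uniformly. The proof makes the penalized objective concave. This forces one to smooth $\Phi$, and it gives no explicit threshold. Moreover, a penalty that strong eventually turns all $2^N$ binary images into local minimizers.

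Concave penalization goes back to Raghavachari [12] and Giannessi and Niccolucci [7]. Bounds on the parameter and other penalties are given in [6, 8, 11]. Yuan and Ghanem [14] allow nonsmooth convex objectives, with a nonseparable penalty and a threshold equal to twice the Lipschitz constant. The recent theorems of Zhou, Li, Zhang and Luo [15] and of Li and Zhou [10] also exclude nonbinary stationary points, in suitable senses. They require a $\mathcal C^1$ objective, and their thresholds are proportional to the maximum of the $\ell^\infty$ norm of its gradient. These conditions are only sufficient, and Lipschitz thresholds are unbounded as $u_d$ varies.

A second approach thresholds a relaxed solution and uses the coarea formula [3, 4, 5]. It needs no penalty when the data term is linear. However, the isotropic discrete total variation does not satisfy the coarea formula.

In this paper we treat $\Phi$ itself, in any dimension $d\geq 2$, and we obtain necessary and sufficient conditions. Here is the result for (1) in the plane, on any grid with at least $3\times3$ pixels. Put $\hat t=\min(t,1-t)$ and

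$$\Psi_c(t)=\frac L2\,t(1-t)+\lambda\Big(3+2c\,\hat t-\sqrt{t^2+(1-t)^2}-2\sqrt{1+\hat t^{\,2}}\Big).$$

Let $\psi\ge0$ be continuous with $\psi(0)=\psi(1)=0$.

- The penalized problem has the same solutions as (1), for all $u_d$ and all $H$ with $\|H\|^2\le L$, **if and only if** $\psi>\Psi_{\sqrt2-1}$ on $(0,1)$.
- All its local minimizers are binary, for all such $u_d$ and $H$, **if and only if** $\psi-\Psi_{1/\sqrt5}$ is strictly concave.

Here $L>0$, and both conditions are already necessary for $H=\sqrt L\,I$. For $\psi(t)=\alpha t(1-t)$ the two thresholds are approximately $L/2+1.902\,\lambda$ and $L/2+2.152\,\lambda$. For the penalties of [2] with concave $\theta_r$, and $\lambda>0$, the constant weight $\alpha=L/8+\lambda/2$ preserves the solutions for all small $r$.

When $\lambda>0$, no such penalty makes the objective of (1) concave (Remark 4.5). We rely instead on two sharp inequalities. One bounds the defect in the coarea formula. The other bounds the curvature of $\Phi$ in the direction $u(1-u)$. Both say that the worst case is a single gray pixel in a binary image.

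Averaging over thresholds is borrowed from [5], and approximate coarea inequalities were used for multiclass rounding in [9]. The aim of characterizing all exact penalties was pursued for $\ell_0$-regularized least squares by Soubies, Blanc-Féraud and Aubert [13]. To our knowledge, the two inequalities and the resulting characterizations are new.

Section 2 sets up the problem. The two inequalities are proved in Section 3 and the characterizations in Section 4. Section 5 deals with the choice of parameters and with a prescribed operator $H$.

## 2. The finite dimensional setting

### 2.1. The discrete model

Let $d\ge2$ and $\Omega=\prod_{i=1}^d\{1,\dots,N_i\}$ with all $N_i\ge3$, and let $N=|\Omega|$. We denote by $e_1,\dots,e_d$ the canonical basis of $\mathbb R^d$, and by $\|\cdot\|$ and $(\cdot,\cdot)$ the Euclidean norm and inner product. For a matrix, $\|H\|$ is the operator norm and $H_x$ is the column of index $x\in\Omega$. The total variation of $u\in\mathbb R^\Omega$ is

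$$\Phi(u)=\sum_{x\in\Omega}\Big(\sum_{i:\ x+e_i\in\Omega}(u_{x+e_i}-u_x)^2\Big)^{1/2}.\tag{2}$$

For $d=2$ this is the discretization of [2, Section 5.2]. We set

$$\mathbf B=[0,1]^\Omega,\qquad \mathbf C=\{0,1\}^\Omega,\qquad g(t)=t(1-t),\qquad \hat t=\min(t,1-t).$$

The vector $(g(u_x))_{x\in\Omega}$ is written $g(u)$.

### 2.2. An abstract formulation

Fix $L\ge0$ and $\lambda\ge0$. Let $\mathcal F_L$ be the set of continuous functions $f:\mathbf B\to\mathbb R$ such that $f-\frac L2\|\cdot\|^2$ is concave. It contains every function with $L$-Lipschitz gradient, and in particular $\frac12\|Hu-u_d\|^2$ when $\|H\|^2\le L$.

A *penalty* is a continuous function $\psi:[0,1]\to[0,+\infty)$ with $\psi(0)=\psi(1)=0$. We compare the problems

$$(\mathcal P)\qquad \min\{F(u):=f(u)+\lambda\Phi(u)\mid u\in\mathbf C\},$$

$$(\mathcal P_\psi)\qquad \min\Big\{J(u):=F(u)+\sum_{x\in\Omega}\psi(u_x)\ \Big|\ u\in\mathbf B\Big\}.$$

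Both have solutions, and $J=F$ on $\mathbf C$.

**Definition 2.1.** The penalty $\psi$ is *exact* if $(\mathcal P)$ and $(\mathcal P_\psi)$ have the same solutions for every $f\in\mathcal F_L$. It is *strongly exact* if, for every $f\in\mathcal F_L$, all local minimizers of $(\mathcal P_\psi)$ belong to $\mathbf C$.

The two problems have the same solutions as soon as all solutions of $(\mathcal P_\psi)$ are binary. Hence a strongly exact penalty is exact.

### 2.3. The critical penalties

For integers $p,q\ge1$ and real $\rho\ge1$, put

$$E_{pq}(t)=\sqrt{pt^2+q(1-t)^2},\qquad \Delta_\rho(t)=(1-t)\sqrt\rho+t\sqrt{\rho+1}-\sqrt{\rho+t^2}.$$

Note that $E_{pq}''=pq/E_{pq}^3$. A pixel occurs in (2) once as a center and at most $d$ times as a neighbor. Accordingly we define, with maxima over $p,q\ge1$ such that $p+q=d$,

$$\gamma_c(t)=\max\big[t\sqrt p+(1-t)\sqrt q-E_{pq}(t)\big],\qquad \gamma_n(t)=\Delta_1(\hat t),\qquad \gamma=\gamma_c+d\,\gamma_n,$$

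$$k_c(t)=\max\frac{pq}{E_{pq}(t)^3},\qquad k_n(t)=(1+\hat t^{\,2})^{-3/2},\qquad k=k_c+d\,k_n.$$

These functions are continuous, nonnegative and symmetric about $1/2$. Let $\kappa\in\mathcal C^2([0,1])$ solve $-\kappa''=k$ with $\kappa(0)=\kappa(1)=0$. The two critical penalties are

$$\psi_{\rm glob}=\frac L2\,g+\lambda\gamma,\qquad \psi_{\rm loc}=\frac L2\,g+\lambda\kappa.\tag{3}$$

**Example 2.2.** For $d=2$ we have $p=q=1$. Direct computation gives $\psi_{\rm glob}=\Psi_{\sqrt2-1}$ and $\psi_{\rm loc}=\Psi_{1/\sqrt5}$.

## 3. Two estimates for the total variation

### 3.1. Coarea defect and curvature

For $u\in\mathbf B$ and $0<s<1$, let $u^s\in\mathbf C$ be the indicator of $\{x\mid u_x>s\}$.

**Theorem 3.1.** *For every $u\in\mathbf B$,*

$$\int_0^1\Phi(u^s)\,ds\le\Phi(u)+\sum_{x\in\Omega}\gamma(u_x).$$

**Theorem 3.2.** *For every $u\in\mathbf B$, the function $\sigma\mapsto\Phi(u+\sigma g(u))$ is smooth near $0$, and*

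$$\frac{d^2}{d\sigma^2}\Big|_{\sigma=0}\Phi(u+\sigma g(u))\le\sum_{x\in\Omega}k(u_x)\,g(u_x)^2.$$

We set $w_c=g^2k_c$ and $w_n=g^2k_n$. Both proofs use the following lemma.

**Lemma 3.3.** *Let $\tau\in[0,1]$.*

*i) We have $\gamma_n(\tau)=\max\{\Delta_1(\tau),\Delta_1(1-\tau)\}$. For all $\rho\ge1$,*

$$\Delta_\rho(\tau)\le\gamma_n(\tau),\qquad \rho(\rho+\tau^2)^{-3/2}\le k_n(\tau).$$

*ii) Let $0\le s_-<s_+\le1$, $\ell=s_+-s_-$ and $t=s_-+\ell\tau$. Then*

$$\ell\gamma_c(\tau)\le\gamma_c(t),\qquad \ell\gamma_n(\tau)\le\gamma_n(t),\qquad \ell^3w_n(\tau)\le w_n(t).$$

**Proof.** *i)* We have $\Delta_\rho''(\tau)=-\rho(\rho+\tau^2)^{-3/2}$. Thus $\Delta_\rho(\tau)-\Delta_\rho(1-\tau)$ is concave on $[0,\frac12]$. It vanishes at $0$ and $\frac12$, so it is nonnegative there. This proves the first claim and reduces both inequalities to the case $\tau\le\frac12$.

In that case, set $h(s)=(\rho+s^2)^{-1/2}$. Then

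$$2\,\partial_\rho\Delta_\rho(\tau)=[h(0)-h(\tau)]-\tau[h(0)-h(1)]\le\frac{\tau^2}{2\rho^{3/2}}-\frac{\tau}{(2+\sqrt2)\rho^{3/2}}\le0.$$

Also, $\rho(\rho+\tau^2)^{-3/2}$ is nonincreasing in $\rho$ for $\rho\ge2\tau^2$. Both expressions are therefore largest at $\rho=1$.

*ii)* The point $t=\ell\tau+s_-\cdot1+(1-s_+)\cdot0$ is a convex combination of $\tau$, $1$ and $0$. Hence $c(t)\ge\ell c(\tau)$ for every nonnegative concave function $c$ on $[0,1]$. Both $\gamma_c$ and $\gamma_n$ are maxima of such functions.

Next, $w_n(s)/s^3$ is decreasing on $(0,1)$. Indeed, away from $s=\frac12$, its logarithmic derivative is at most $-\frac1s-\frac2{1-s}+\frac32<0$. So $w_n(\beta s)\ge\beta^3w_n(s)$ for $\beta,s\in[0,1]$. With $\beta=\ell/s_+$ we have $t=s_+(1-\beta(1-\tau))$, and the symmetry of $w_n$ yields

$$w_n(t)\ge s_+^3\,w_n(\beta(1-\tau))\ge\ell^3w_n(\tau).\qquad\square$$

Each term of (2) has the form

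$$\varphi(a,b)=\Big(\sum_{i=1}^m(b_i-a)^2\Big)^{1/2},\qquad a\in[0,1],\quad b\in[0,1]^m,\quad m\le d.$$

We call $(a,b)$ a *cell*. It is *normalized* if both $0$ and $1$ occur among its entries. A nonconstant cell, with smallest entry $s_-$ and largest entry $s_+$, is the image of a normalized cell under $\tau\mapsto s_-+\ell\tau$, where $\ell=s_+-s_-$. In a normalized cell,

$$b_j\notin\{0,1\}\quad\Longrightarrow\quad S:=\sum_{i\ne j}(b_i-a)^2\ \ge\ a^2+(1-a)^2\ \ge\ \tfrac12.\tag{4}$$

### 3.2. Proof of Theorem 3.1

The contribution of a cell to $\int_0^1\Phi(u^s)\,ds$ is

$$\bar\varphi(a,b)=\int_0^a\sqrt{\#\{i\mid b_i\le s\}}\,ds+\int_a^1\sqrt{\#\{i\mid b_i>s\}}\,ds.$$

Put $G=\bar\varphi-\varphi$. The theorem follows by summation from

$$G(a,b)\le\gamma_c(a)+\sum_{i=1}^m\gamma_n(b_i).\tag{5}$$

For a constant cell, $G=0$. The map $\tau\mapsto s_-+\ell\tau$ multiplies $G$ by $\ell$. By Lemma 3.3 ii), it is enough to prove (5) for normalized cells.

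Suppose that $b_j\notin\{0,a,1\}$. Since $G$ is invariant under the reflection $t\mapsto1-t$ of all entries, we may assume $a<b_j<1$. Put

$$Y=1-a,\qquad \tau=(b_j-a)/Y,\qquad \rho=S/Y^2.\tag{6}$$

Then $\rho\ge1$ by (4), and $\varphi=Y\sqrt{\rho+\tau^2}$. As a function of $b_j\in[a,1]$,

$$\bar\varphi=\text{const}+\int_a^{b_j}\big(\sqrt{n(s)+1}-\sqrt{n(s)}\big)\,ds,\qquad n(s)=\#\{i\ne j\mid b_i>s\}.$$

The integrand is nondecreasing, so this function is convex. Therefore

$$G\le(1-\tau)\,G|_{b_j=a}+\tau\,G|_{b_j=1}+Y\Delta_\rho(\tau).$$

By Lemma 3.3, $Y\Delta_\rho(\tau)\le Y\gamma_n(\tau)\le\gamma_n(b_j)$. We can thus replace $b_j$ by $a$ or by $1$ so that $G$ decreases by at most $\gamma_n(b_j)$. The cell stays normalized.

After at most $m$ such steps, $p$ of the $b_i$ equal $0$, $q$ of them equal $1$, and the others equal $a$. If $a\in\{0,1\}$, then $G=0$ for this cell. Otherwise $p,q\ge1$, $p+q\le d$, and

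$$G=a\sqrt p+(1-a)\sqrt q-E_{pq}(a).$$

This expression is nondecreasing in $p$ and in $q$, so it is at most $\gamma_c(a)$. This proves (5). $\square$

### 3.3. Proof of Theorem 3.2

A constant cell stays constant along $u+\sigma g(u)$, and $\varphi$ is smooth near a nonconstant cell. This gives the smoothness.

Let $Q(a,b)$ be the contribution of a cell to the second derivative. It is $0$ for a constant cell. For any other cell, put $\delta_i=b_i-a$ and $c_i=1-a-b_i$. Since $g(b_i)-g(a)=\delta_ic_i$, we have to differentiate $(\sum_i\delta_i^2(1+\sigma c_i)^2)^{1/2}$ twice. We obtain

$$Q=\frac1\varphi\Big(\sum_i\delta_i^2c_i^2-\frac{(\sum_i\delta_i^2c_i)^2}{\sum_i\delta_i^2}\Big)=\frac1\varphi\,\min_{\zeta\in\mathbb R}\sum_i\delta_i^2(b_i-\zeta)^2.\tag{7}$$

Thus $Q$ is invariant under $t\mapsto1-t$, and the map $\tau\mapsto s_-+\ell\tau$ multiplies it by $\ell^3$. It suffices to prove

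$$Q(a,b)\le w_c(a)+\sum_{i=1}^mw_n(b_i).\tag{8}$$

*Step 1: moving one neighbor.* Consider a normalized cell with $a<b_j<1$. Let $P(s)$ be the value of $Q$ when $b_j$ is replaced by $s$. We claim that

$$P(b_j)\le\max\{P(a),P(1)\}+w_n(b_j).\tag{9}$$

Let $\mu\in[0,1]$ and $V\ge0$ be the mean and the variance of $(b_i)_{i\ne j}$ for the weights $\delta_i^2/S$. With $\delta=s-a$ and $\eta=s-\mu$, formula (7) becomes

$$P(s)=\frac{SV}{(S+\delta^2)^{1/2}}+\frac{S\delta^2\eta^2}{(S+\delta^2)^{3/2}}.$$

The first term is at most $P(a)$. In particular $P(\mu)\le P(a)$.

Suppose first that $b_j\le\mu$, and use the notation (6). At $s=b_j$ we have $\delta=Y\tau$ and $|\eta|\le Y(1-\tau)$. Lemma 3.3 gives

$$P(b_j)-P(a)\le Y^3g(\tau)^2\frac{\rho}{(\rho+\tau^2)^{3/2}}\le Y^3w_n(\tau)\le w_n(b_j).$$

Suppose now that $b_j>\mu$. Then $b_j$ lies in $I=[\max(a,\mu),1]$, where $\delta\geq 0$ and $0\le\eta\le1$. Differentiation gives

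$$P'(s)=\frac{S\delta\,T(s)}{(S+\delta^2)^{3/2}},\qquad T(s)=-V+2\eta^2+2\delta\eta-\frac{3\delta^2\eta^2}{S+\delta^2},$$

$$T'(s)=2\delta+\frac{6\eta S\,(S+\delta^2-\delta\eta)}{(S+\delta^2)^2}.$$

By (4), $\delta\eta-\delta^2\le\eta^2/4<S$. Hence $T$ is nondecreasing on $I$, and $P'$ can change sign there only from negative to positive. The maximum of $P$ on $I$ is therefore attained at an endpoint, and it is at most $\max\{P(a),P(1)\}$. This proves (9).

*Step 2: reduction to three values.* Given a nonconstant cell, we normalize it and apply (9), or its reflection, successively to each $b_j\notin\{0,a,1\}$. We then return to the original scale using Lemma 3.3 ii). This gives

$$Q(a,b)\le Q(a,b')+\sum_iw_n(b_i),$$

where $b'$ has entries in $\{s_-,a,s_+\}$, and both $s_-$ and $s_+$ occur in $(a,b')$.

If $a\in\{s_-,s_+\}$, then $Q(a,b')=0$ by (7). Otherwise, let $p,q\ge1$ count the entries of $b'$ equal to $s_-$ and to $s_+$. Then $Q(a,b')=W_{pq}(a-s_-,s_+-a)$, where

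$$W_{pq}(X,Y)=\frac{pq\,X^2Y^2(X+Y)^2}{(pX^2+qY^2)^{3/2}}.$$

*Step 3: the extremal cell.* Choose $(p,q,X,Y)$ maximizing $W_{pq}(X,Y)$ under the constraints

$$p,q\ge1,\qquad p+q\le d,\qquad a-s_-\le X\le a,\qquad s_+-a\le Y\le1-a.$$

With $\omega=pX^2/(qY^2)$, we have

$$W_{pq}=(X+Y)^2\sqrt{pX^2+qY^2}\,\frac{\omega}{(1+\omega)^2},\qquad X\,\partial_X\log W_{pq}=2+\frac{2X}{X+Y}-\frac{3\omega}{1+\omega}.$$

Assume that $X<Y$ and $\omega>2$. Then $p\ge3$. Replacing $(p,q)$ by $(p-1,q+1)$ increases $pX^2+qY^2$. It changes $\omega$ into a number of $[\omega/3,\omega)\subset(1/\omega,\omega)$, so it also increases $\omega/(1+\omega)^2$. This contradicts maximality.

Hence $X\ge Y$ or $\omega\le2$. In both cases $\partial_XW_{pq}>0$, which forces $X=a$. By symmetry, $Y=1-a$.

Finally, assume that $p+q<d$ and, by symmetry, that $pX^2\le qY^2$. The function $A\mapsto AB/(A+B)^{3/2}$ is increasing on $(0,2B]$. So replacing $p$ by $p+1$ increases $W_{pq}$, which is again a contradiction.

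Thus $p+q=d$, and the maximum equals $g(a)^2pq/E_{pq}(a)^3\le w_c(a)$. This proves (8). $\square$

## 4. The penalized formulation

### 4.1. Necessary conditions

For $x_0\in\Omega$ and $z\in\mathbf C$, let $z[t]$ be the image obtained from $z$ by giving the value $t$ to the pixel $x_0$. The next lemma shows that a linear term can confine the minimization to such an edge of $\mathbf B$.

**Lemma 4.1.** *Let $H$ be a matrix with $N$ columns and let $\psi$ be a penalty. For $\xi\in\mathbb R^\Omega$ put $f_\xi(u)=\frac12\|Hu\|^2+(\xi,u)$, and let*

$$h(t)=\tfrac12\|H_{x_0}\|^2t^2+\lambda\Phi(z[t])+\psi(t).$$

*i) If $h(t_0)\le(1-t_0)h(0)+t_0h(1)$ for some $t_0\in(0,1)$, then $(\mathcal P_\psi)$ has a nonbinary solution for some $f=f_\xi$. If the inequality is strict, then in addition $\min(\mathcal P_\psi)<\min(\mathcal P)$.*

*ii) If $h$ is not strictly concave on $[0,1]$, then $(\mathcal P_\psi)$ has a nonbinary local minimizer for some $f=f_\xi$.*

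**Proof.** Let $\Lambda$ be a Lipschitz constant of $\frac12\|H\cdot\|^2+\lambda\Phi$ on $\mathbf B$ for the $\ell^1$ norm. Set $\xi_x=\Lambda(1-2z_x)$ for $x\ne x_0$. For $u\in\mathbf B$ and $t=u_{x_0}$, we have $(\xi,u-z[t])=\Lambda\|u-z[t]\|_1$. As $\psi\ge0$, it follows that

$$J(u)\ge J(z[t])=h(t)+ct+\text{const}.\tag{10}$$

The slope $c$ can be given any value through the choice of $\xi_{x_0}$.

*i)* Take $c=h(0)-h(1)$. By (10), $\min(\mathcal P)=J(z[0])=J(z[1])$. The assumption says that $J(z[t_0])$ is at most, respectively less than, this value. Both claims follow.

*ii)* There are $t_1<t_2$ such that $h$ lies on or below its chord at some point of $(t_1,t_2)$. Let $-c$ be the slope of this chord. Then $h(t)+ct$ attains its minimum over $[t_1,t_2]$ at an interior point $t_0$. By (10), $z[t_0]$ is a local minimizer of $J$ on $\mathbf B$. $\square$

Let $\mathcal E$ be the finite family of functions

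$$E_{pq}(t)+d\sqrt{1+t^2},\qquad E_{pq}(t)+d\sqrt{1+(1-t)^2}\qquad(p,q\ge1,\ p+q=d).$$

By the definitions and Lemma 3.3 i),

$$\gamma(t)=\max_{E\in\mathcal E}\big[(1-t)E(0)+tE(1)-E(t)\big],\qquad k(t)=\max_{E\in\mathcal E}E''(t).\tag{11}$$

**Lemma 4.2.** *Let $x_0=(2,\dots,2)$. For each $E\in\mathcal E$ there is $z\in\mathbf C$ such that $\Phi(z[t])-E(t)$ is constant.*

**Proof.** The pixel $x_0$ belongs to the cells centered at $x_0$ and at $x_0-e_i$, $1\le i\le d$. The other pixels of these cells form the sets

$$\{x_0+e_j\mid 1\le j\le d\}\qquad\text{and}\qquad\{x_0-e_i\}\cup\{x_0-e_i+e_j\mid j\ne i\}.$$

These $d+1$ sets lie in $\Omega$ and are pairwise disjoint, so we can fill them independently.

We put $p$ zeros and $q$ ones in the first set, which produces $E_{pq}(t)$. In each of the other sets, we put $1$ at one pixel different from $x_0-e_i$, and $0$ elsewhere. This produces $\sqrt{1+t^2}$. The complementary values produce $\sqrt{1+(1-t)^2}$. $\square$

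### 4.2. A characterization of exact penalization

**Theorem 4.3.** *Let $d\ge2$, $N_1,\dots,N_d\ge3$ and $L,\lambda\ge0$, and let $\psi$ be a penalty.*

*i) The penalty $\psi$ is exact if and only if $\psi>\psi_{\rm glob}$ on $(0,1)$. The optimal values of $(\mathcal P)$ and $(\mathcal P_\psi)$ agree for all $f\in\mathcal F_L$ if and only if $\psi\ge\psi_{\rm glob}$.*

*ii) The penalty $\psi$ is strongly exact if and only if $\psi-\psi_{\rm loc}$ is strictly concave on $[0,1]$.*

*Whenever one of these conditions fails, there is a counterexample of the form $f(u)=\frac L2\|u\|^2+(\xi,u)$. For $L>0$ this is, up to a constant, the data term of (1) with $H=\sqrt L\,I$ and a suitable $u_d$.*

**Proof.** *Sufficiency in i).* Let $f\in\mathcal F_L$ and $u\in\mathbf B$. The function

$$\tilde f(v)=f(v)+\frac L2\sum_xg(v_x)$$

is concave and equals $f$ on $\mathbf C$. Since $\int_0^1u^s\,ds=u$, Jensen's inequality gives $\int_0^1f(u^s)\,ds\le\tilde f(u)$. Together with Theorem 3.1, this yields

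$$\min(\mathcal P)\le\int_0^1F(u^s)\,ds\le J(u)-\sum_{x\in\Omega}(\psi-\psi_{\rm glob})(u_x).\tag{12}$$

If $\psi\ge\psi_{\rm glob}$, the optimal values agree. If the inequality is strict on $(0,1)$, no nonbinary $u$ solves $(\mathcal P_\psi)$.

*Necessity in i).* Suppose that $\psi(t_0)\le\psi_{\rm glob}(t_0)$ for some $t_0\in(0,1)$. Choose $E\in\mathcal E$ attaining the first maximum of (11) at $t_0$. Take $H=\sqrt L\,I$, and take $x_0$ and $z$ from Lemma 4.2. The function $h$ of Lemma 4.1 then satisfies

$$h(t_0)-(1-t_0)h(0)-t_0h(1)=\psi(t_0)-\psi_{\rm glob}(t_0).$$

Lemma 4.1 i) gives both converse statements.

*Sufficiency in ii).* Suppose that $u\notin\mathbf C$ is a local minimizer. Consider the affine space

$$\mathcal A=\{v\in\mathbb R^\Omega\mid v_x=u_x\text{ if }u_x\in\{0,1\},\ \ v_x=v_y\text{ if }u_x=u_y\}.$$

It has positive dimension, and $g(v)$ is parallel to $\mathcal A$ for every $v\in\mathcal A$.

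Let $U$ be a small closed ball of $\mathcal A$ centered at $u$. We choose it so that $u$ minimizes $J$ on $U$, the nonbinary coordinates stay in $(0,1)$, and distinct coordinates stay distinct. Each term of (2) is then either identically zero or positive on $U$. Hence $\Phi|_U$ is smooth.

On $U$ we write $J=C+R$, with

$$C(v)=\tilde f(v)+\sum_x(\psi-\psi_{\rm loc})(v_x),\qquad R(v)=\lambda\Phi(v)+\lambda\sum_x\kappa(v_x).$$

The function $C$ is strictly concave and $R$ is $\mathcal C^2$. Since $\kappa''=-k$, Theorem 3.2 gives

$$R''(v)[g(v),g(v)]\le0\qquad\text{for all }v\in U.\tag{13}$$

A supergradient of $C|_U$ at $u$ defines an affine function $A$ with $A(u)=C(u)$ and $A>C$ on $U\setminus\{u\}$. So $u$ is the unique minimizer of $R+A$ on $U$. By compactness of the boundary of $U$, for small $\varepsilon>0$ the function $R+A-\varepsilon\|\cdot-u\|^2$ attains its minimum over $U$ at a relative interior point $v$. At this point,

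$$R''(v)[g(v),g(v)]\ge2\varepsilon\|g(v)\|^2>0,$$

which contradicts (13).

*Necessity in ii).* Suppose that all local minimizers are binary for every $f=\frac L2\|\cdot\|^2+(\xi,\cdot)$. By Lemmas 4.1 ii) and 4.2, the function

$$h_E(t)=\tfrac L2t^2+\lambda E(t)+\psi(t)$$

is strictly concave for every $E\in\mathcal E$. Put $\chi=\psi-\psi_{\rm loc}$. Then $\chi-h_E$ is $\mathcal C^2$, with second derivative $\lambda(k-E'')$.

The finitely many functions $E''$ are analytic near $[0,1]$. By (11), we can split $[0,1]$ into finitely many intervals, on each of which $k=E''$ for a single $E$. On such an interval $\chi-h_E$ is affine, so $\chi$ is strictly concave.

At a junction point, the one-sided derivatives satisfy $\chi'_-\ge\chi'_+$, because $\chi$ is the sum of a concave function and a $\mathcal C^2$ function. Hence $\chi$ is strictly concave on $[0,1]$. $\square$

**Remark 4.4.** Theorem 4.3 contains [2, Theorem 4.7]. Take $\lambda=0$, in which case the grid plays no role. Let $f$ be the whole $\mathcal C^2$ objective, and let $L\geq 0$ bound its Hessian on $\mathbf B$. The assumptions of [2] give $\psi''<-L$ for small $r$, so $\psi$ is strongly exact.

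**Remark 4.5.** For $\lambda>0$ and a least-squares data term, $J$ is never concave. Indeed, vary an interior pixel of the constant image $t_0$. Then $\Phi$ equals $(d+\sqrt d)|t-t_0|$. Concavity of $J$ would make $\psi$ a concave function with a kink at every $t_0\in(0,1)$, which is impossible.

**Remark 4.6.** A binary local minimizer need not solve $(\mathcal P)$. On the other hand, (12) applies to any $u\in\mathbf B$. If $\psi\ge\psi_{\rm glob}$, one of the at most $N+1$ images $u^s$ satisfies $F(u^s)\le J(u)$. Thus an $\varepsilon$-optimal point of $(\mathcal P_\psi)$ yields an $\varepsilon$-optimal binary image.

## 5. Choice of the parameters

From now on $\lambda>0$. For a family of penalties $\alpha\psi$, the *threshold* of a property is the value of $\alpha$ above which it holds and below which it fails.

### 5.1. The $\theta$-penalties

Let $\theta_r$ be continuous and concave on $[0,1]$, with $\theta_r(0)=0$ and $\lim_{r\to0}\theta_r(t)=1$ for $t>0$. Then

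$$\psi_r(t)=\theta_r(t)+\theta_r(1-t)-\theta_r(1)$$

is a concave penalty, and it is positive on $(0,1)$ for small $r$.

**Corollary 5.1.** *For small $r$, the exactness threshold of $\alpha\psi_r$ is $\alpha_{\rm glob}(r)=\sup_{(0,1)}\psi_{\rm glob}/\psi_r$, and*

$$\lim_{r\to0}\alpha_{\rm glob}(r)=\max_{[0,1]}\psi_{\rm glob}.$$

*For $d=2$ this limit is less than $L/8+\lambda/2$. If $\psi_r$ is $\mathcal C^2$ with $\psi_r''<0$, the strong exactness threshold is*

$$\alpha_{\rm loc}(r)=\sup_{0<t<1}\frac{L+\lambda k(t)}{-\psi_r''(t)}.$$

**Proof.** The two formulas follow from Theorem 4.3. Let $M=\max\psi_{\rm glob}$. Since $\psi_r\to1$ on $(0,1)$, we have $\liminf\alpha_{\rm glob}(r)\ge M$.

Choose $c$ with $\psi_{\rm glob}(t)\le c\,\hat t$, and $\delta\in(0,\frac12)$ with $c\delta\le M$. Concavity and symmetry give $\psi_r(t)\ge\psi_r(\delta)\min(1,\hat t/\delta)$. Hence $\alpha_{\rm glob}(r)\le M/\psi_r(\delta)$, which tends to $M$.

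For $d=2$ we have $\max\gamma_c=1-1/\sqrt2<0.3$ and $\max\gamma_n=1-\sqrt{2\sqrt2-2}<0.1$. So $\max\gamma<\frac12$. $\square$

**Example 5.2.** For $\theta_r(t)=t/(t+r)$ and for $\theta_r(t)=1-e^{-t/r}$, the minimum of $-\psi_r''$ is attained at $\frac12$. It equals $4r(\frac12+r)^{-3}$ and $2r^{-2}e^{-1/(2r)}$, respectively. So $\alpha_{\rm loc}(r)$ has exact order $1/r$ in the first case and $r^2e^{1/(2r)}$ in the second, while $\alpha_{\rm glob}(r)$ stays bounded.

In particular, consider the weight $\alpha=r^{-2}$ suggested for the exponential function in [2, Remark 4.4]. It does not satisfy the curvature assumption of that paper. For small $r$ the resulting penalty is exact, but it is not strongly exact.

### 5.2. Two classical penalties

Let $d=2$. By Theorem 4.3, the thresholds of the quadratic penalty $\alpha g$ for exactness and for strong exactness are

$$\frac L2+\lambda\sup_{(0,1)}\frac{\gamma}{g}\qquad\text{and}\qquad\frac L2+\frac\lambda2\max_{[0,1]}k.$$

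Numerically, the coefficients of $\lambda$ are about $1.902$ and $2.152$.

Now consider the sharp-peak penalty $\alpha\hat t$ of [15]. As $\psi_{\rm glob}$ is symmetric and concave on $[0,\frac12]$, the exactness threshold is

$$\psi_{\rm glob}'(0)=\frac L2+(2\sqrt2-1)\lambda.$$

No value of $\alpha$ makes this penalty strongly exact, since $\alpha\hat t-\psi_{\rm loc}$ is convex on $[0,\frac12]$. With this penalty, a weight that excludes nonbinary local minimizers must depend on the data.

### 5.3. A prescribed operator

Theorem 4.3 is sharp over the class $\mathcal F_L$, and also for denoising. For another fixed matrix $H$, a smaller penalty may suffice. We close with bounds for this case. Set $\nu=\max_x\|H_x\|^2$, and let $\mathbf 1$ be the constant image equal to $1$.

**Proposition 5.3.** *Let $H$ be injective, let $f(u)=\frac12\|Hu-u_d\|^2$, and let $\psi$ be a penalty. All inequalities below are understood on $(0,1)$.*

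*i) For $(\mathcal P)$ and $(\mathcal P_\psi)$ to have the same solutions for all $u_d$, it is necessary that $\psi>\max\{\frac\nu2g,\lambda\gamma\}$. It is sufficient that $\psi>11\max\{\frac\nu2g,\lambda\gamma\}$.*

*ii) Let $\psi$ be $\mathcal C^2$ on $(0,1)$. For all local minimizers of $(\mathcal P_\psi)$ to be binary for all $u_d$, it is necessary that $-\psi''\ge\max\{\|H\mathbf 1\|^2/N,\lambda k\}$. It is sufficient that $-\psi''>\|H\|^2+\lambda k$.*

The bounds in ii) differ by a factor of at most $2$ when $\|H\mathbf 1\|^2=N\|H\|^2$, for instance when $H$ is a doubly stochastic blur.

**Proof.** Since $H^\top$ is onto, each $f_\xi$ of Lemma 4.1 corresponds to some $u_d$, up to a constant.

*i)* Apply Lemma 4.1 i) at a pixel with $\|H_{x_0}\|^2=\nu$. As $\Phi$ is convex, this shows that $\psi>\frac\nu2g$ is necessary. The edges of Lemma 4.2 show that $\psi>\lambda\gamma$ is necessary.

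For the converse, observe that

$$\gamma_n(t)=\frac{2(\sqrt2-1)\,g(t)}{1+(\sqrt2-1)\hat t+\sqrt{1+\hat t^{\,2}}}\ge0.35\,g(t).$$

Hence $10\gamma\ge3.5\,d\,g\ge2(d+\sqrt d)g$. Moreover, $\Phi$ is $(d+\sqrt d)$-Lipschitz in each coordinate. If $j$ denotes $J$ as a function of one coordinate, then for $0<t<1$,

$$(1-t)j(0)+tj(1)-j(t)\le\Big(\frac\nu2+2(d+\sqrt d)\lambda\Big)g(t)-\psi(t)<0.$$

So every solution of $(\mathcal P_\psi)$ is binary.

*ii)* Sufficiency follows from Theorem 4.3 with $L=\|H\|^2$. The necessity of $-\psi''\ge\lambda k$ follows from Lemmas 4.1 ii) and 4.2 and from (11).

Suppose finally that $-\psi''(t)<\|H\mathbf 1\|^2/N$ for some $t\in(0,1)$. Choose $u_d$ so that the gradient of $J-\lambda\Phi$ vanishes at $t\mathbf 1$. The Hessian of $J-\lambda\Phi$ at this point is positive in the direction $\mathbf 1$. Also, $\Phi$ is invariant under addition of constants and is a norm on $\mathbf 1^\perp$. Thus there are $c_1,c_2,c_3>0$ such that, for small $s\in\mathbb R$ and small $v\perp\mathbf 1$,

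$$J((t+s)\mathbf 1+v)-J(t\mathbf 1)\ge c_1s^2-c_2\|v\|^2+c_3\|v\|\ge0.$$

Hence $t\mathbf 1$ is a nonbinary local minimizer. $\square$
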